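\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{open}[thm]{Open Problem}

\newcommand{\dft}[1]{\textbf{\textit{#1}}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\POS}{\textbf{PruneOrSplit}}
\DeclareMathOperator{\load}{load}

\title{Three's a Crowd, but Crowds Can Be Split:\\ Stable Submarriages of Polynomial Size in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With three genders, a stable marriage may fail to exist, and deciding whether one exists is NP-complete. In 2014, Ostrovsky and Rosenbaum proposed to look instead for a large \emph{stable submarriage}: a set of disjoint families with no unstable triple among the married players. They left open whether this problem has an efficient approximation algorithm. Scarf's lemma implies that stable submarriages of linear size exist, but it gives no efficient way to find them.

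We give a deterministic polynomial time algorithm which, for arbitrary preferences with $n$ players of each gender, finds a stable submarriage of $\Omega(n^c)$ families. Here $c>0$ is a small absolute constant; our proof gives $c=1/20000$. Thus maximum stable submarriage can be approximated within a factor $O(n^{1-c})$. The same algorithm works for three person stable assignment, where there are no genders, and for incomplete lists, where it finds $\Omega(\mathrm{OPT}^c)$ families. The proof rests on a dichotomy. In a market of sufficiently large average degree, one can efficiently either eliminate almost all triples while keeping a matching of comparable size, or find two large submarkets that do not interact at all.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

\subsection{Previous Work}

Knuth \cite{Knuth} asked whether the stable marriage theorem of Gale and Shapley \cite{GS} extends to families made of a woman, a man and a dog. It does not \cite{Alkan}. Moreover, Ng and Hirschberg \cite{NH} proved that existence is NP-complete to decide, both for this three gender problem (3GSM) and for its genderless analogue, three person stable assignment (3PSA).

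Ostrovsky and Rosenbaum \cite{OR} introduced two optimization versions. In the first, everyone is married and the goal is to have many stable triples. For this version they gave a greedy constant factor approximation. In the second, \emph{maximum stable submarriage} (MSS), some players may be sent away, but those who remain must be perfectly stable. They gave no approximation algorithm for MSS. They singled out the existence of one as an open question, and asked in particular about a constant factor.

The difficulty is computational. Using Scarf's lemma \cite{Scarf}, Aharoni and Fleiner \cite{AF} showed that fractional stable matchings always exist, and stable submarriages of linear size follow easily (Remark~\ref{rem:scarf}). However, finding a fractional stable matching in a hypergraph is PPAD-complete \cite{KPRST}. Cs\'aji \cite{Csaji26} recently showed that stable matchings are PPAD-hard to find even in unimodular hypergraphs of rank three, where they always exist. Other relaxations let players exceed their capacities \cite{BH, Csaji25, NV}, and these too start from a fractional stable matching. One can of course search exhaustively among a few of the players, but in polynomial time this yields only about logarithmically many families. We know of no published polynomial time algorithm that guarantees $n^c$ families for any $c>0$.

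There are reasons to suspect that none exists. A stable submarriage is an independent set in a hypergraph of conflicts among families, and maximum independent set is NP-hard to approximate within $n^{1-\varepsilon}$ for every $\varepsilon>0$ \cite{Zuckerman}. Also, asking for only a small part of what a fixed point theorem promises need not help. For Sperner colorings given by circuits, it is PPAD-complete to find a simplex with just three colors, in any fixed dimension at least two \cite{GRRS}.

\subsection{Overview of our results}

\subsubsection{Three gender stable marriage (3GSM)}

Throughout the paper, $c=1/20000$.

\begin{thm}\label{thm:3gsm}
There is a deterministic polynomial time algorithm which, given any instance of 3GSM with $n$ players of each gender, finds a stable submarriage with $\Omega(n^c)$ families. In particular, MSS can be approximated within a factor $O(n^{1-c})$.
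\end{thm}

We have not optimized $c$, and the hidden constants are enormous. The content of the theorem is that a positive exponent is possible at all. It does not settle the constant factor question of \cite{OR}. Its strength is perhaps clearest when the target size is the parameter: exhaustive search for $k$ stable families takes time exponential in $k$, and we need only polynomial time.

\begin{cor}\label{cor:k}
There is a constant $C$ such that, in any instance of 3GSM with $n\ge Ck^{1/c}$, a stable submarriage with $k$ families can be found using $k^{O(1)}$ steps and preference comparisons. Moreover, the players of any instance can be partitioned in polynomial time into $O(n^{1-c})$ stable submarriages.
\end{cor}

\subsubsection{Three person stable assignment (3PSA) and general markets}

Our proof does not use genders.

\begin{thm}\label{thm:3psa}
There is a deterministic polynomial time algorithm which, given any instance of 3PSA with $3n$ players, finds a stable submatching with $\Omega(n^c)$ triples.
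\end{thm}

Both theorems are special cases of a result about \emph{markets}, defined in Section~\ref{sec:markets}. In a market, some triples may be forbidden, and a triple may have a choice among several contracts. We write $\nu$ for the largest number of pairwise disjoint contracts. Clearly no stable submatching has size more than $\nu$.

\begin{thm}\label{thm:main}
Fix an integer $h\ge0$ and let $c_h=1/(1250(h+4)^2)$. There is a deterministic polynomial time algorithm which, given a market of three-member contracts with at most $\nu^h$ contracts on each triple of players, finds a stable submatching of size $\Omega(\nu^{c_h})$. The hidden constants depend only on $h$.
\end{thm}

Note that $c_0=c$. The case $h=0$ covers 3GSM and 3PSA with complete or incomplete lists.

\subsubsection{The method}

The algorithm only ever truncates preference lists, and it makes progress in one of two ways. A \emph{pruning} step divides the number of contracts by a constant as large as we like, and divides the size of the current matching by at most $800$. A \emph{splitting} step finds two submarkets which cannot form an unstable triple with each other, each holding a constant fraction of the matching size. The main work is to show that one of the two steps can always be carried out.

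Pruning is an equilibrium problem, which we do not know how to solve. We therefore solve it in a simplified market, in which one member of each contract is replaced by a random player who has behaved in the same way so far. The simplified problem is tractable, because it becomes a contraction once a bounded number of averages are guessed. If its solution does not work in the real market, we obtain a \emph{barrier}: a truncation of the lists that no contract survives. We use the barrier to improve the simplified market and try again. After boundedly many failures, nine of the barriers together produce a split.

Several ingredients have ancestors elsewhere. Describing stable outcomes by cutoffs is standard; see \cite{AL}. Refining a partition by the witnesses of its failure goes back to regularity lemmas \cite{FK}, and choosing a forecast as a fixed point is the idea behind deterministic calibration \cite{KF}. Guessing a few averages in order to compute an equilibrium appears in \cite{KM}. Obtaining a polynomial bound by repeatedly finding two large non-interacting sets is a familiar route to the Erd\H{o}s--Hajnal property \cite{APPRS}. The only outside result that the proofs of our theorems use is Brouwer's fixed point theorem.

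%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Background and Definitions}

\subsection{Markets and stable submatchings}\label{sec:markets}

A \dft{market} $G$ is a finite set of \dft{contracts}. Each contract has three distinct \dft{members}, and different contracts may have the same members. The members of contracts are the \dft{players}. Each player $v$ has a \dft{list}, which is a strict ranking $\succ_v$ of the contracts containing $v$, best first. The length of the list is the \dft{degree} of $v$. Markets are given explicitly by their lists, and $\abs{G}$ denotes the number of contracts.

A \dft{submatching} is a set $S$ of pairwise disjoint contracts. A contract $e$ is \dft{unstable} for $S$ if all three of its members are matched in $S$, and each strictly prefers $e$ to its contract in $S$. We call $S$ \dft{stable} if no contract is unstable for it.

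An instance of \dft{3GSM} is a market with one contract for every triple in $A\times B\times D$, where $A$, $B$ and $D$ are disjoint sets of $n$ women, $n$ men and $n$ dogs. Its contracts are called \dft{families}, and its submatchings are called \dft{submarriages}. An instance of \dft{3PSA} is a market with one contract for every $3$-subset of a set of $3n$ players. In both cases $\nu=n$, and our notion of stability is that of \cite{OR}.

\begin{rem}\label{rem:scarf}
For comparison, we explain why stable submatchings of size $\Omega(\nu)$ exist. By \cite{AF}, there are weights $x_e\ge0$, summing to at most $1$ at each player, such that every contract $e$ has a member $v$ with $\sum_{f\succeq_v e}x_f=1$. This member weakly prefers each of its contracts of positive weight to $e$. So every submatching in the support of $x$ is stable. At least $\nu$ players have total weight $1$, whence $\sum_e x_e\ge\nu/3$. A maximal submatching in the support thus has size at least $\nu/9$. We will not use this remark.
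\end{rem}

\subsection{Cutoffs, submarkets and barriers}

A \dft{cutoff profile} $t$ specifies an initial segment, possibly empty, of each player's list. The player \dft{accepts} the contracts in this segment. The contracts accepted by all three of their members form the \dft{submarket} $G_t$, with the inherited preferences. If $G_t$ is empty, we call $t$ a \dft{barrier}. For example, the contracts lying inside a given set of players form a submarket, which we say is \dft{induced} by these players.

\begin{lem}\label{lem:sub}
A stable submatching of a submarket of $G$ is stable in $G$. If a submarket is a union $G_1\cup G_2$, where $G_1$ and $G_2$ have no player in common, then the union of a stable submatching of $G_1$ and one of $G_2$ is stable in $G$.
\end{lem}

\begin{proof}
Let $S\subseteq G_t$, and suppose $e\in G$ is unstable for $S$. Each member of $e$ prefers $e$ to a contract that it accepts, so $e\in G_t$. This proves the first claim. For the second, a contract of $G_i$ that is unstable for the union is already unstable for the submatching of $G_i$.
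\end{proof}

We call a market \dft{$\Delta$-balanced} if every degree lies between $\Delta/2$ and $\Delta$. Such a market with $N$ players satisfies
\begin{equation}\label{eq:size}
N\Delta/6\le\abs{G}\le N\Delta/3 .
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Pruning or Splitting}\label{sec:dichotomy}

In this section we prove the dichotomy on which the algorithm rests. Fix a positive integer $\lambda$, and put
\[
L=\lambda^2,\qquad \alpha=\frac1{256L},\qquad R=128\,\alpha^{-7}.
\]
These numbers are treated as constants in all running times.

\begin{thm}\label{thm:dichotomy}
There is a deterministic polynomial time algorithm which, given a $\Delta$-balanced market $G$ with $N$ players, where $L$ divides $\Delta$, returns one of the following.
\begin{description}
\item[(P)] A submarket with at most $3N\Delta/\lambda$ contracts, and a submatching in it of size at least $N/1200$.
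\item[(S)] A submarket $G_1\cup G_2$, where $G_1$ and $G_2$ have no player in common, and a submatching in each $G_i$ of size at least $\alpha^6N/(18R^6)$.
\end{description}
\end{thm}

It is essential that the constant $1200$ does not depend on $\lambda$.

For the rest of the section, $G$ is as in the theorem and $V$ is its set of players. Put $b=\Delta/L$. If $e$ is the $r$-th contract on the list of $v$, its \dft{level} at $v$ is $\ell_v(e)=\lceil r/b\rceil\in[L]$. Each player has at most $b$ contracts at each level. We identify a vector $k\in\set{0,\dots,L}^V$ with the cutoff profile in which $v$ accepts $e$ if and only if $\ell_v(e)\le k_v$.

\subsection{The Virtual Market}\label{sec:virtual}

A \dft{labeling} designates one member of each contract as \dft{passive}, and the other two as \dft{active}. Suppose we are given a labeling and a partition of $V$ into nonempty \dft{cells}. A contract $e$ with passive member $y$ has \dft{type} $(C,\ell)$, where $C$ is the cell of $y$ and $\ell=\ell_y(e)$.

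A \dft{fractional profile} is a vector $z\in[0,L]^V$. Under $z$, player $v$ accepts level $\ell\in[L]$ to the extent
\[
a_v(\ell)=\min\set{1,\max\set{0,z_v-\ell+1}}.
\]
Let $e$ have type $(C,\ell)$ and active members $u,v$. For every $y\in C$ we form a \dft{virtual contract} $(e,y)$, in which $y$ stands in for the passive member. Its \dft{participants} are $u$, $v$ and $y$, and its weight is
\[
w_z(e,y)=\frac{a_u(\ell_u(e))\,a_v(\ell_v(e))\,a_y(\ell)}{b\abs{C}}.
\]
Let $W(z)$ be the total weight of all virtual contracts. Let $\load_v(z)$ be the total weight of those in which $v$ participates. If the stand-in is also an active member, it participates twice. Thus $\sum_v\load_v(z)=3W(z)$.

\begin{lem}\label{lem:virtual}
Fix $m$. Given a labeling and a partition into at most $m$ cells, we can compute in polynomial time a fractional profile $z$ with
\begin{equation}\label{eq:virtual}
W(z)\ge\frac N{50}\qquad\text{and}\qquad\sum_{v\in V}\max\set{0,\load_v(z)-2}\le\frac N{200}.
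\end{equation}
\end{lem}

The proof is given in Appendix~\ref{sec:app}. We now try the profile $z$ in the real market.

\subsection{Finding a Barrier}

\begin{lem}\label{lem:round}
Fix $m$. Given a labeling and a partition into at most $m$ cells, we can compute in polynomial time either outcome (P), or a barrier $k\in\set{0,\dots,L}^V$ and a set $H\subseteq G$ such that:
\begin{enumerate}
\item $\abs{H}\ge\alpha N\Delta$;
\item under $k$, every contract in $H$ is accepted by both of its active members;
\item if a contract in $H$ has type $(C,\ell)$, then at least $\alpha\abs{C}$ players $y\in C$ have $k_y\ge\ell$.
\end{enumerate}
\end{lem}

\begin{proof}
Take $z$ from Lemma~\ref{lem:virtual}, and let $t_v=\lceil z_v\rceil$. Then $a_v(\ell)>0$ exactly when $\ell\le t_v$, and $a_v(\ell)=1$ when $\ell<t_v$. By \eqref{eq:virtual}, $W(z)\le(2N+N/200)/3\le N$.

We first show that $G_t$ is small. Let $\varphi(C,\ell)$ be the average of $a_y(\ell)$ over $y\in C$. At most $bN$ contracts have level exactly $t_v$ at some member $v$. Every other contract of $G_t$ is accepted to the extent $1$ by all its members. We count these according to their type $(C,\ell)$.
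\begin{itemize}
\item If $\varphi(C,\ell)\ge1/\lambda$, the virtual contracts arising from the contract have total weight at least $1/(\lambda b)$. So there are at most $\lambda bW(z)\le\lambda bN$ such contracts.
\item If $\varphi(C,\ell)<1/\lambda$, fewer than $\abs{C}/\lambda$ players $y\in C$ have $a_y(\ell)=1$. Each has at most $b$ contracts at level $\ell$. Summing over types gives at most $LbN/\lambda=\lambda bN$ such contracts.
\end{itemize}
Hence $\abs{G_t}\le3\lambda bN=3N\Delta/\lambda$.

Greedily compute a maximal submatching of $G_t$. If its size is at least $N/1200$, we have outcome (P). Otherwise the set $U$ of its players has size less than $N/400$, and it meets every contract of $G_t$. Put $k_v=0$ for $v\in U$ and $k_v=t_v$ for all other $v$. Then $k$ is a barrier.

By \eqref{eq:virtual}, the players in $U$ have total load at most $2\abs{U}+N/200\le N/100$. So the virtual contracts with no participant in $U$ have total weight at least $N/100$. Let $X$ be the set of contracts accepted under $k$ by both active members. For $e$ of type $(C,\ell)$, let $f(e)$ be the fraction of players $y\in C$ with $k_y\ge\ell$. If $(e,y)$ has positive weight and no participant in $U$, then $e\in X$ and $k_y\ge\ell$. Its weight is at most $1/(b\abs{C})$. Therefore
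\[
\sum_{e\in X}f(e)\ge\frac{bN}{100}=\frac{N\Delta}{100L}\ge2\alpha N\Delta .
\]
Let $H=\set{e\in X: f(e)\ge\alpha}$. The contracts outside $H$ contribute at most $\alpha\abs{G}\le\alpha N\Delta$ to the sum. Since $f\le1$, we get $\abs{H}\ge\alpha N\Delta$. The other two properties hold by definition.
\end{proof}

\subsection{Accumulating Barriers}

The third property in Lemma~\ref{lem:round} concerns the cell-mates of the passive members. By refining the partition repeatedly, we turn it into a statement about the passive members themselves.

\begin{lem}\label{lem:phase}
Given a labeling, we can compute in polynomial time either outcome (P), or a list $\mathcal T$ of $R$ barriers and a set $H\subseteq G$ such that:
\begin{enumerate}
\item $\abs{H}\ge\alpha N\Delta$;
\item there is a barrier in $\mathcal T$ under which every contract in $H$ is accepted by both of its active members;
\item for all but at most $(N\Delta)^2/(\alpha R)$ ordered pairs $(e,e')\in H\times H$, there is a barrier in $\mathcal T$ under which the active members of $e$ accept $e$ and the passive member of $e'$ accepts $e'$.
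\end{enumerate}
\end{lem}

\begin{proof}
We apply Lemma~\ref{lem:round} in rounds $j=1,\dots,R$, and stop if it ever returns (P). Otherwise, round $j$ produces a barrier $k^j$ and a set $H_j$. In round $j$, two players $u,v$ share a cell if and only if $k^i_u=k^i_v$ for all $i<j$. There are at most $(L+1)^R$ cells, which is a constant. Let $\mathcal T=(k^1,\dots,k^R)$.

Let $X_j$ be the set of contracts accepted under $k^j$ by both active members, and define
\[
Q_j=\set{(e,y,\ell)\in G\times V\times[L]: e\in X_j,\ k^j_y\ge\ell},\qquad Q_{<j}=\bigcup_{i<j}Q_i .
\]
The $R$ sets $Q_j\setminus Q_{<j}$ are disjoint. So we can find a round $j$ with
\begin{equation}\label{eq:new}
\abs{Q_j\setminus Q_{<j}}\le\frac{\abs{G}NL}{R}\le\frac{N^2\Delta L}{R}.
\end{equation}
Let $H=H_j$. The first two properties follow from Lemma~\ref{lem:round}.

For the third, we use the cells and types of round $j$. For fixed $e$ and $\ell$, whether $(e,y,\ell)$ belongs to $Q_{<j}$ depends only on the cell of $y$. Call $(e,C,\ell)$ \emph{bad} if $e\in H$, some contract of $H$ has type $(C,\ell)$, and $\set{e}\times C\times\set{\ell}$ is disjoint from $Q_{<j}$.

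Suppose that $e,e'\in H$, that $e'$ has type $(C,\ell)$ and passive member $y$, and that $(e,C,\ell)$ is not bad. Then $(e,y,\ell)\in Q_i$ for some $i<j$, and $k^i$ is a barrier as required.

Each bad $(e,C,\ell)$ accounts for at most $b\abs{C}$ pairs $(e,e')$. By Lemma~\ref{lem:round}, it also supplies at least $\alpha\abs{C}$ elements $(e,y,\ell)$ of $Q_j\setminus Q_{<j}$. Different bad triples supply different elements. By \eqref{eq:new}, the number of exceptional pairs is at most
\[
\frac b\alpha\cdot\frac{N^2\Delta L}{R}=\frac{(N\Delta)^2}{\alpha R}.\qedhere
\]
\end{proof}

\subsection{The Split}

We now change the labeling until many contracts have been through Lemma~\ref{lem:phase} together three times, once with each member passive.

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
Assign the members of each contract arbitrarily to \dft{positions} $1,2,3$. A contract has label $i$ if its passive member is the one in position $i$. Initially every label is $1$.

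\medskip\noindent\textbf{Step 1: three batches.}
We proceed in phases. In each phase we apply Lemma~\ref{lem:phase} to $G$ with the current labeling. If it returns (P), we are done. Otherwise, let $i$ be the most common label in $H$. The contracts of $H$ with this label form an \dft{$i$-batch}, of size at least $\alpha N\Delta/3$. If $i<3$, we change their labels to $i+1$ and begin a new phase. If $i=3$, we stop.

The $1$-batches are pairwise disjoint, so by \eqref{eq:size} there are at most $1/\alpha$ of them. The same holds for the $2$-batches. Thus we reach a $3$-batch $B_3$ within $2/\alpha+1$ phases. Every contract of $B_3$ lies in some $1$-batch and in some $2$-batch. So there are a $1$-batch $B_1$ and a $2$-batch $B_2$ such that $F=B_1\cap B_2\cap B_3$ satisfies
\[
\abs{F}\ge\alpha^3N\Delta/3 .
\]
Let $\mathcal T_i$ be the list of barriers from the phase that produced $B_i$. In that phase, all contracts of $F$ had label $i$. By Lemma~\ref{lem:phase}(2), there is a barrier $t^i$ under which every contract of $F$ is accepted by its two members in positions other than $i$.

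\medskip\noindent\textbf{Step 2: two sets of contracts.}
Say that a barrier \dft{$i$-separates} $e$ from $e'$ if the two members of $e$ in positions other than $i$ accept $e$, and the member of $e'$ in position $i$ accepts $e'$. Call $(e,e')\in F\times F$ \emph{good} if, for each $i\in[3]$, there are $r^i,\bar r^i\in\mathcal T_i$ such that $r^i$ $i$-separates $e$ from $e'$, and $\bar r^i$ $i$-separates $e'$ from $e$. By Lemma~\ref{lem:phase}(3), the number of good pairs is at least
\[
\abs{F}^2-\frac{6(N\Delta)^2}{\alpha R}\ge\Bigl(\frac19-\frac6{128}\Bigr)\alpha^6(N\Delta)^2\ge\frac{\alpha^6(N\Delta)^2}{18}.
\]
There are $R^6$ choices of the six barriers $r^i,\bar r^i$. By trying them all, we find one choice that works for at least a $1/R^6$ fraction of the good pairs.

Once the barriers are fixed, separation is a condition on $e$ together with a condition on $e'$. So the pairs for which our choice works form a product set $F_1\times F_2\subseteq F\times F$. Each factor has size at most $N\Delta/3$, and hence each has size at least $\alpha^6N\Delta/(6R^6)$. A contract intersects at most $3\Delta$ contracts, including itself. So the greedy algorithm finds a submatching of size at least $\alpha^6N/(18R^6)$ in each of $F_1$ and $F_2$.

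Our nine barriers give the following property.
\begin{quote}
$(*)$ Let $\set{x,x'}=\set{1,2}$ and $i,i'\in[3]$. There is a barrier under which every contract of $F_x$ is accepted by its members in positions other than $i$, and every contract of $F_{x'}$ is accepted by its member in position $i'$.
\end{quote}
Indeed, if $i'\ne i$ we use $t^i$. If $i'=i$, we use $r^i$ when $x=1$ and $\bar r^i$ when $x=2$.

\medskip\noindent\textbf{Step 3: the two sides do not interact.}
Let $V_x$ be the set of members of contracts in $F_x$. We claim that $V_1$ and $V_2$ are disjoint. Suppose $v$ has position $i$ in $e\in F_1$ and position $i'$ in $e'\in F_2$. By symmetry we may assume $e\succeq_v e'$. Under the barrier given by $(*)$, the other two members of $e$ accept $e$. Also $v$ accepts $e'$, and hence $e$. So $e$ survives a barrier, which is impossible.

For $v\in V_x$, let $g(v)$ be the contract of $F_x$ that comes last on the list of $v$. Consider the profile in which each $v\in V_1\cup V_2$ accepts its list down to and including $g(v)$, and all other players accept nothing. Its submarket $G'$ contains $F_1\cup F_2$.

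Suppose some $e\in G'$ meets both $V_1$ and $V_2$. Then $e$ has two members $u,v\in V_x$ and one member $y\in V_{x'}$, where $\set{x,x'}=\set{1,2}$. Choose $i\in[3]$ different from the position of $u$ in $g(u)$ and from the position of $v$ in $g(v)$. Let $i'$ be the position of $y$ in $g(y)$. Under the barrier given by $(*)$, the players $u$, $v$ and $y$ accept $g(u)$, $g(v)$ and $g(y)$, respectively. Since $e\in G'$, each of them likes $e$ at least as much. So all three accept $e$, which is again impossible.

Thus $G'=G_1\cup G_2$, where $G_x\supseteq F_x$ consists of the contracts of $G'$ inside $V_x$. This is outcome (S). We have applied Lemma~\ref{lem:phase} a constant number of times, and all other steps take polynomial time.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Approximation Algorithm}\label{sec:algorithm}

In this section we prove Theorem~\ref{thm:main}. Put
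\[
p=h+4,\qquad \lambda=2^{10p+7},\qquad K=2^{46}\alpha^{-48},\qquad \gamma=\frac1{p\log_2K},
\]
with $L$, $\alpha$ and $R$ as in Section~\ref{sec:dichotomy}. Then $\alpha=2^{-(20p+22)}$ and $\log_2K=960p+1102\le1250p$, so $\gamma\ge c_h$.

We first remove the assumption that the market is balanced.

\begin{lem}\label{lem:step}
Let $G$ be a market with $E$ contracts, and let $M$ be a submatching of size $s\ge1$ that covers all its players. In polynomial time we can find one of the following.
\begin{enumerate}
\item A stable submatching of size at least $s/(72L)$.
\item A submarket with at most $E/800^p$ contracts, and a submatching in it of size at least $s/800$.
\item A submarket $G_1\cup G_2$, where $G_1$ and $G_2$ have no player in common, and a submatching in each $G_i$ of size at least $s/K$.
\end{enumerate}
\end{lem}

\begin{proof}
The degrees sum to $3E$, so fewer than $s/2$ players have degree above $6E/s$. Remove their contracts from $M$. This leaves a submatching $M_0$ of size more than $s/2$. Let $G_0$ be the submarket induced by the players of $M_0$. Their number $N$ satisfies $3s/2\le N\le3s$.

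Suppose first that $E<Ls$. Then all degrees in $G_0$ are less than $6L$. Call two contracts of $M_0$ adjacent if some contract of $G_0$ meets both. Each is adjacent to fewer than $36L$ others, so we can greedily select at least $s/(72L)$ pairwise nonadjacent ones. Every contract among the selected players has the same members as a selected contract. On each selected triple, fix one member and take its favorite contract on that triple. The result is stable, and we have the first outcome.

Now suppose that $E\ge Ls$. Let $d$ be the least multiple of $L$ with $d\ge6E/s$, so that $d\le7E/s$. Add to $G_0$ another $d$ copies of each contract of $M_0$, placed immediately after the original on the lists of its members. The new market is $\Delta$-balanced for $\Delta=2d$, and $N\Delta\le42E$. Apply Theorem~\ref{thm:dichotomy} to it.

Deleting the copies from a submarket of the new market leaves a submarket of $G_0$, which is also a submarket of $G$. Moreover, a submarket that contains a copy also contains the original. So copies may be replaced by originals in the submatchings we are given.

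In case (P), the submarket has at most $126E/\lambda\le E/800^p$ contracts, and the submatching has size at least $N/1200\ge s/800$. In case (S), both submatchings have size at least
\[
\frac{\alpha^6N}{18R^6}\ge\frac{\alpha^{48}s}{12\cdot2^{42}}\ge\frac sK.\qedhere
\]
\end{proof}

The algorithm applies Lemma~\ref{lem:step} recursively; see Algorithm~\ref{alg:pos}.

\begin{algorithm}
\caption{\POS$(G,M)$, where $M$ is a nonempty submatching of $G$}\label{alg:pos}
\begin{algorithmic}
\STATE replace $G$ by the submarket induced by the players of $M$
\STATE apply Lemma~\ref{lem:step} to $G$ and $M$
\IF{it gives a stable submatching $S$}
\RETURN $S$
\ELSIF{it gives one submarket $G'$ with a submatching $M'$}
\RETURN \POS$(G',M')$
\ELSE
\STATE it gives $G_1$ and $G_2$ with submatchings $M_1$ and $M_2$
\RETURN \POS$(G_1,M_1)\ \cup\ $\POS$(G_2,M_2)$
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:potential}
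\POS$(G,M)$ runs in polynomial time and returns a stable submatching of $G$ of size at least $\Phi^\gamma/(72L)$, where $\Phi=\abs{M}^p/\abs{G}$.
\end{lem}

\begin{proof}
Stability follows from Lemma~\ref{lem:sub}. The number of contracts decreases strictly in each recursive call, so the recursion has depth at most $\abs{G}$. Its leaves have disjoint nonempty sets of players, so there are at most $\abs{M}$ leaves. Hence there are polynomially many calls.

We prove the size bound by induction on $\abs{G}$. The first line of the algorithm cannot decrease $\Phi$, so we may assume that $M$ covers all players. Let $s=\abs{M}$, and consider the three outcomes of Lemma~\ref{lem:step}.

In the first outcome, $\Phi^\gamma\le s^{p\gamma}\le s$, and the bound holds. In the second, the recursive call has potential at least $(s/800)^p/(\abs{G}/800^p)=\Phi$. In the third, each recursive call has potential at least $\Phi/K^p$. Since $K^{p\gamma}=2$, the two calls together return at least
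\[
2\cdot\frac{(\Phi/K^p)^\gamma}{72L}=\frac{\Phi^\gamma}{72L}
\]
contracts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Greedily compute a maximal submatching $M$, so that $\nu/3\le\abs{M}\le\nu$. The submarket $G'$ induced by its players has at most $\nu^h\binom{3\nu}3\le5\nu^{p-1}$ contracts. Thus $(G',M)$ has potential at least $\nu/(5\cdot3^p)$. By Lemmas~\ref{lem:potential} and~\ref{lem:sub}, \POS$(G',M)$ returns a stable submatching of the given market. Its size is $\Omega(\nu^\gamma)$, and $\gamma\ge c_h$.
\end{proof}

Theorems~\ref{thm:3gsm} and~\ref{thm:3psa} follow by taking $h=0$.

\begin{proof}[Proof of Corollary~\ref{cor:k}]
Stability involves only the married players, so it is preserved when we add unmarried players or discard families. For the first claim, choose $O(k^{1/c})$ players of each gender, sort their preferences over one another, and apply Theorem~\ref{thm:3gsm}. For the second, apply the theorem repeatedly to the players who remain. If $m$ players of each gender remain, then $O(m^{1-c})$ applications reduce this number to at most $m/2$. Summing over the halvings gives $O(n^{1-c})$ submarriages.
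\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Concluding Remarks and Open Questions}

Pruning steps are cheap. A run that only prunes takes $O(\log n/\log\lambda)$ steps and loses a factor of at most $800$ in each, so it returns $n^{1-O(1/\log\lambda)}$ families. Our exponent is small because a split keeps so few of the players.

\begin{open}
What is the supremum of the exponents $\theta$ such that a stable submarriage with $\Omega(n^\theta)$ families can be found in polynomial time? Is it $1$?
\end{open}

The number three entered our proof in two essential ways. Removing one member from a contract leaves a pair, which gives the contraction in Appendix~\ref{sec:app}. Also, a contract that meets both sides of a split has exactly one member on one of the sides. Both facts fail for larger families.

\begin{open}
For every fixed number $r\ge4$ of genders, can a stable submarriage with $n^{\Omega(1)}$ families be found in polynomial time?
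\end{open}

Finally, our exponent deteriorates as the number of contracts per triple grows, while the existence bound in Remark~\ref{rem:scarf} does not.

\begin{open}
Does Theorem~\ref{thm:main} hold with an exponent that is independent of $h$?
\end{open}

\appendix

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Solving the Virtual Market}\label{sec:app}

In this appendix we prove Lemma~\ref{lem:virtual}, using the notation of Section~\ref{sec:virtual}. We show that a suitable profile exists as a fixed point, and then that it can be approximated by guessing a bounded number of averages. We will often use two facts: each $a_v(\ell)$ is nondecreasing in $z_v$, and $\sum_{\ell}a_v(\ell)=z_v$.

\subsection{An equilibrium exists}

For a fractional profile $z$, a cell $C$ and a level $\ell$, define
\[
\varphi_z(C,\ell)=\frac1{\abs{C}}\sum_{y\in C}a_y(\ell),\qquad
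\psi_z(C,\ell)=\frac1{b\abs{C}}\sum_{e\text{ of type }(C,\ell)}a_u(\ell_u(e))\,a_v(\ell_v(e)),
\]
where $u,v$ are the active members of $e$. At most $b\abs{C}$ contracts have type $(C,\ell)$, so all these numbers lie in $[0,1]$. We call $\sigma(z)=(\varphi_z,\psi_z)$ the \dft{summary} of $z$. It has at most $2mL$ coordinates.

For an arbitrary $\sigma=(\varphi,\psi)$ with coordinates in $[0,1]$, put
\begin{equation}\label{eq:frozen}
\load_v(z;\sigma)=\frac1b\sum_{e:\ v\text{ active in }e}a_v(\ell_v(e))\,a_u(\ell_u(e))\,\varphi(\mathrm{type}(e))
\;+\;\sum_{\ell=1}^La_v(\ell)\,\psi(C_v,\ell).
\end{equation}
Here $u$ is the other active member of $e$, and $C_v$ is the cell of $v$. Then $\load_v(z)=\load_v(z;\sigma(z))$. Define $\Gamma_\sigma:[0,L]^V\to[0,L]^V$ by letting $\Gamma_\sigma(z)_v$ be the point of $[0,L]$ closest to
\begin{equation}\label{eq:update}
z_v+\frac13\Bigl(2-\frac{z_v}L-\load_v(z;\sigma)\Bigr).
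\end{equation}
The map $z\mapsto\Gamma_{\sigma(z)}(z)$ is a continuous map of a cube to itself. By Brouwer's theorem, it has a fixed point $z^*$.

\begin{lem}\label{lem:fixed}
We have $\load_v(z^*)\le2$ for all $v$, and $W(z^*)\ge N/42$.
\end{lem}

\begin{proof}
If $z^*_v>0$, the bracket in \eqref{eq:update} is nonnegative, so $\load_v(z^*)\le2$. If $z^*_v=0$, the load is zero.

Let $Y=\set{v:z^*_v<L}$. For $v\in Y$ the bracket is nonpositive, so $\load_v(z^*)\ge1$. Hence $\abs{Y}\le3W(z^*)$.

Compare $z^*$ with the constant profile $L$. Under the latter, the total weight is $\abs{G}/b\ge NL/6$ by \eqref{eq:size}, and every load is at most $2L$ by \eqref{eq:frozen}. A virtual contract with no participant in $Y$ has the same weight under both profiles. Therefore
\[
W(z^*)\ge\frac{NL}6-2L\abs{Y}\ge\frac{NL}6-6L\,W(z^*).
\]
Since $1+6L\le7L$, this gives $W(z^*)\ge N/42$.
\end{proof}

\subsection{Computing an approximate equilibrium}

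\begin{lem}\label{lem:contraction}
For every $\sigma$ and all fractional profiles $z,z'$,
\[
\norm{\Gamma_\sigma(z)-\Gamma_\sigma(z')}_1\le\Bigl(1-\frac1{3L}\Bigr)\norm{z-z'}_1 .
\]
\end{lem}

\begin{proof}
Projection onto $[0,L]$ does not increase distances, so we may work with \eqref{eq:update}. By the triangle inequality, it suffices to increase a single coordinate $z_v$ by some $\tau>0$.

Since $v$ has at most $b$ contracts at each level, the first term of \eqref{eq:frozen} increases by some $g_1\in[0,\tau]$. The second term increases by some $g_2\in[0,\tau]$. Thus coordinate $v$ of \eqref{eq:update} changes by
\[
\tau-\frac\tau{3L}-\frac{g_1+g_2}3,
\]
which is nonnegative. Each contract in which $v$ is active contributes the same amount to the load of exactly one other player. As $\sigma$ is fixed, nothing else in the other loads depends on $z_v$. So the other loads increase by $g_1$ in total, and the other coordinates of \eqref{eq:update} decrease by $g_1/3$ in total. The sum of the absolute changes is at most $\tau-\tau/(3L)$.
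\end{proof}

\begin{lem}\label{lem:lipschitz}
For all fractional profiles $z,z'$, we have $\sum_{(e,y)}\abs{w_z(e,y)-w_{z'}(e,y)}\le2\norm{z-z'}_1$.
\end{lem}

\begin{proof}
A product of three numbers in $[0,1]$ changes by at most the sum of the changes in its factors. Fix $v$ and $\ell$. The factor $a_v(\ell)$ occurs with $v$ active in virtual contracts whose coefficients $1/(b\abs{C})$ sum to at most $1$. The same bound holds for its occurrences with $v$ as the stand-in. Finally, the absolute changes in $a_v(1),\dots,a_v(L)$ sum to $\abs{z_v-z'_v}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:virtual}]
Let $\delta=1/(7200L^2)$ and $T=\lceil3L\ln(2400L)\rceil$. For every $\sigma$ whose coordinates are multiples of $\delta$ in $[0,1]$, start from $z^0=0$ and compute $z^{j+1}=\Gamma_\sigma(z^j)$ for $j<T$. Then test whether $z^T$ satisfies \eqref{eq:virtual}, and return it if so.

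There are at most $(1+1/\delta)^{2mL}$ choices of $\sigma$, which is a constant. We compute exactly. If the coordinates of $z^j$ have common denominator $q$, those of $z^{j+1}$ have common denominator $3Lbq^2/\delta$. Since $T$ is a constant, the running time is polynomial.

It remains to show that some $\sigma$ passes the test. Choose $\sigma$ within $\delta$ of $\sigma(z^*)$ in every coordinate. By \eqref{eq:frozen}, $\load_v(z^*;\sigma)$ is within $2L\delta$ of $\load_v(z^*)$ for every $v$. So $\norm{\Gamma_\sigma(z^*)-z^*}_1\le L\delta N$. By Lemma~\ref{lem:contraction},
\[
\norm{z^{j+1}-z^*}_1\le\Bigl(1-\frac1{3L}\Bigr)\norm{z^j-z^*}_1+L\delta N,
\]
and therefore
\[
\norm{z^T-z^*}_1\le\exp\Bigl(-\frac T{3L}\Bigr)LN+3L^2\delta N\le\frac N{1200}.
\]
By Lemma~\ref{lem:lipschitz}, the weights under $z^T$ and $z^*$ differ by at most $N/600$ in total, so the loads differ by at most $N/200$ in total. Lemma~\ref{lem:fixed} now gives
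\[
W(z^T)\ge\frac N{42}-\frac N{600}\ge\frac N{50}
\qquad\text{and}\qquad
\sum_v\max\set{0,\load_v(z^T)-2}\le\frac N{200},
\]
which is \eqref{eq:virtual}.
\end{proof}

\end{document}
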